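\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Reg}{\overline{Reg}_T}
\newcommand{\Regund}{\overline{Reg}_T^{\,und}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\dmax}{d_{\max}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Best-of-Both-Worlds Proof for Delayed Bandits\\ without Drift Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the best-of-both-worlds theorem of
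\citet{masoudian2022} for multi-armed bandits with arbitrarily delayed
feedback. Their proof rests on an induction showing that no playing
probability can more than double within $\dmax$ rounds, where $\dmax$ is the
maximal delay. We show that no such statement is needed. We apply the
self-bounding technique to the iterates that include the outstanding
observations, and compare these with the played iterates through the
first-order optimality conditions. The proof works for all nonnegative offsets
in the learning rates. The original offsets give the original theorem. Zero
offsets require no knowledge of $\dmax$ and give adversarial regret
$\Ocal(\sqrt{KT}+\sqrt{D\log K})$ together with stochastic regret
$\Ocal\big(\sum_{i\ne i^*}(\frac{\log T}{\Delta_i}
+\frac{\smax}{\Delta_i\log K})+\sqrt{\smax\dmax}\log K\big)$.
Here $T$ is the horizon, $K$ the number of arms, $D$ the sum of the delays,
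$\Delta_i$ the gap of arm $i$, and $\smax\le\dmax$ the largest number of
observations outstanding at one time.
\end{abstract}

\section{Introduction}

A bandit learner often has to act again before it sees the outcome of its
earlier actions. The price of such delays depends on how the losses are
generated. For stochastic losses it is an additive term governed by the number
of outstanding observations \citep{joulani2013}. For adversarial losses it
grows with the square root of the total delay
\citep{cesabianchi2016,thune2019}. A best-of-both-worlds algorithm
\citep{bubeck2012} has to do well in both regimes without being told which one
it faces. Without delays, Tsallis-INF achieves the optimal rates in both
\citep{zimmert2021}, and \citet{lee2025} gave a short proof of this fact that
avoids convex conjugates.

For delayed feedback, \citet{zimmert2020} proposed Follow the Regularized
Leader (FTRL) with the hybrid regularizer
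\begin{equation}\label{eq:regularizer}
F_t(x)=\sum_{i=1}^K f_t(x_i),\qquad
f_t(u)=-2\eta_t^{-1}\sqrt u+\gamma_t^{-1}u(\log u-1).
\end{equation}
They proved the optimal adversarial bound and conjectured that the stochastic
regret is logarithmic. \citet{masoudian2022} obtained a logarithmic bound after
slowing both learning rates by offsets that depend on $\dmax$. Their Theorem~1
is the result we reprove. Two later papers give related, incomparable bounds
for other algorithms. \citet{masoudian2024} add implicit exploration and
skipping, which removes the need to know $\dmax$ and tolerates very long
delays, at an additive cost that includes $K\smax$. \citet{schlisselberg2025}
combine arm elimination with tests for stochasticity. They obtain a much better
delay term in the stochastic regime and lose a factor $\sqrt{\log T}$ in the
adversarial one.

Both existing stochastic analyses of FTRL
\citep{masoudian2022,masoudian2024} process the losses in order of arrival.
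A loss that was importance-weighted with the distribution $x_s$ is then charged
to the later distribution $x_{s+d_s}$, so the drift between the two has to be
controlled. \citet{masoudian2022} do this by induction over pairs of rounds,
with one estimate for the change of the losses and another for the change of
the regularizer. They also have to bound cross terms between observations that
arrive together.

We process the losses in order of play. Let $y_t$ be the distribution that FTRL
would output in round $t$ if all outstanding loss estimates were revealed to
it. Comparison sequences of this kind are standard in the adversarial
literature \citep{zimmert2020,gyorgy2021,vanderhoeven2023}. Their known
drawback, pointed out by \citet{gyorgy2021}, is that the stability term
contains the ratios $y_{t,i}/x_{t,i}$. Our main observation is that these
ratios need not be bounded. The arms with $y_{t,i}>4x_{t,i}$ together
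contribute at most
\[
3\eta_t\sqrt{\gamma_t}\,\ip{M_t,x_t-y_t},
\]
where $M_t$ is the sum of the outstanding estimates, and the factor
$\eta_t\sqrt{\gamma_t}$ is small enough for the self-bounding technique
\citep{wei2018,zimmert2021} to absorb this term. We obtain the following.
\begin{enumerate}
\item A complete proof of both bounds in Theorem~1 of \citet{masoudian2022},
for the same algorithm and tuning. It has no drift lemma, no comparison of
minimizers of different regularizers, no cross terms and no convex conjugates.
It quotes no earlier regret bound.
\item A stronger theorem from the same proof. The offsets can be set to zero.
This removes the oracle knowledge of $\dmax$, removes the term
$\dmax K^{1/3}\log K$ from the adversarial bound, and reduces it to
$\sqrt{\smax\dmax}\log K$ in the stochastic bound.
\end{enumerate}

\section{Problem Setting}

There are $K\ge2$ arms and $T\ge2$ rounds. In round $t$ the learner draws an
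arm $I_t$ and incurs the loss $\ell_{t,I_t}$, where $\ell_t\in[0,1]^K$. The
pair $(t,\ell_{t,I_t})$ is revealed when round $t+d_t$ ends. The delays are
arbitrary nonnegative integers fixed before the game. Feedback that arrives
after the last action is never used, so as usual we take $t+d_t\le T$. We write
$D=\sum_t d_t$ and $\dmax=\max_t d_t$. The pseudo-regret is
\[
\Reg=\E\Big[\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i^*})\Big],
\qquad i^*\in\argmin_i\E\Big[\sum_{t=1}^T\ell_{t,i}\Big].
\]
In the (oblivious) \emph{adversarial} regime the $\ell_t$ are arbitrary
deterministic vectors. In the \emph{stochastic} regime they are i.i.d.\ with
mean $\mu$, and $\Delta_i=\mu_i-\mu_{i^*}$. In that regime we assume, as
\citet{masoudian2022} do, that $\Delta_i>0$ for $i\ne i^*$.

\paragraph{Additional Notation:}
Let $\Pcal$ be the probability simplex in $\mathbb R^K$, with vertices $e_i$.
The rounds whose feedback is outstanding at the start of round $t$, and their
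counts, are\footnote{This is the definition of $\sigma_t$ in
\citet{zimmert2020} and in the text of \citet{masoudian2022}. The pseudocode of
the latter prints a strict inequality.}
\[
O_t=\{s<t: s+d_s\ge t\},\qquad \sigma_t=|O_t|,\qquad
\Dcal_t=\sum_{s\le t}\sigma_s,\qquad \smax=\max_t\sigma_t .
\]
Round $s$ lies in exactly $d_s$ of the sets $O_t$, so $\Dcal_T=D$. Since
$O_t\subseteq[t-\dmax,t-1]$, we have $\smax\le\dmax$. Sums over $t$ run from
$1$ to $T$.

\section{Algorithm}

Fix offsets $\eta_0,\gamma_0\ge0$. For $t\ge0$ put
\[
a_t=\sqrt{t+\eta_0},\qquad b_t=\sqrt{(\Dcal_t+\gamma_0)/\log K}.
\]
For $t\ge1$ the learning rates in \eqref{eq:regularizer} are $\eta_t=1/a_t$ and
$\gamma_t=1/b_t$, and the FTRL map is
\[
X_t(L)=\argmin_{x\in\Pcal}\ \ip{L,x}+F_t(x).
\]
If $b_t=0$, then the entropy term is absent and nothing is outstanding; in this
case we use the convention $\infty\cdot0=0$. Algorithm~\ref{alg} applies $X_t$
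to the importance-weighted losses received so far.

\begin{algorithm}[ht]
\caption{Hybrid FTRL with delayed feedback \citep{zimmert2020,masoudian2022}}
\label{alg}
\DontPrintSemicolon
\KwIn{Offsets $\eta_0,\gamma_0\ge0$}
\For{$t=1,2,\dots$}{
Count the outstanding observations and compute $a_t$ and $b_t$\;
Draw $I_t$ from $x_t=X_t(\hat L_t^{obs})$, where
$\hat L_t^{obs}=\sum_{s:\,s+d_s<t}\hat\ell_s$\;
For each $s$ with $s+d_s=t$, receive $\ell_{s,I_s}$ and set
$\hat\ell_{s,i}=\ell_{s,i}\ind(I_s=i)/x_{s,i}$ for all $i$\;
}
\end{algorithm}

\section{Best-of-both-worlds Regret Bounds for Algorithm~\ref{alg}}

Theorem~\ref{thm:main} treats arbitrary offsets, and Corollary~\ref{cor:mzs}
specializes it to the tuning of \citet{masoudian2022}.

\begin{theorem}\label{thm:main}
Let $\eta_0,\gamma_0\ge0$ and $P_0=2\sqrt{K\eta_0}+\sqrt{\gamma_0\log K}$. For
every sequence of delays, and in both regimes, Algorithm~\ref{alg} satisfies
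\[
\Reg\le 6\sqrt{KT}+3\sqrt{D\log K}+P_0 .
\]
In the stochastic regime it also satisfies
\[
\Reg\le 102^2\sum_{i\ne i^*}\frac1{\Delta_i}
\Big(\log(eT)+\frac{\smax}{\log K}\Big)+70\sqrt{\smax\dmax}\,\log K+6P_0 .
\]
\end{theorem}

\begin{corollary}[Theorem~1 of \citealp{masoudian2022}]\label{cor:mzs}
Take $\eta_0=10\dmax+\dmax^2/(K^{1/3}\log K)^2$ and
$\gamma_0=24^2\dmax^2K^{2/3}\log K$. Then
\[
\Reg=\Ocal\big(\sqrt{KT}+\sqrt{D\log K}+\dmax K^{1/3}\log K\big),
\]
and in the stochastic regime
\[
\Reg=\Ocal\bigg(\sum_{i\ne i^*}\Big(\frac{\log T}{\Delta_i}
+\frac{\smax}{\Delta_i\log K}\Big)+\dmax K^{1/3}\log K\bigg).
\]
\end{corollary}
\begin{proof}
Here $P_0=\Ocal(\sqrt{K\dmax}+\dmax K^{1/3}\log K)$. For the first bound use
$\dmax\le T$. For the second use $\smax\le\dmax$ and
$\sqrt{K\dmax}\le (K+\dmax)/2\le\sum_{i\ne i^*}1/\Delta_i+\dmax$.
\end{proof}

The choice $\eta_0=\gamma_0=0$ gives $P_0=0$ and the bounds in the abstract.
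With this choice Algorithm~\ref{alg} is the ``simple tuning'' of
\citet{zimmert2020}, up to a factor $\sqrt2$ in $\gamma_t$, and it needs no
prior information about the delays.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We prove the stochastic bound in Section~\ref{sec:stoch} and reuse its tools
for the adversarial bound in Section~\ref{sec:adv}. The standard FTRL
telescoping and three summations are carried out in Appendix~\ref{app}.

Let $M_t=\sum_{s\in O_t}\hat\ell_s$. We work with three minimizers of the
\emph{same} regularizer:
\[
x_t=X_t(\hat L_t^{obs}),\qquad
y_t=X_t(\hat L_t^{obs}+M_t),\qquad
z_t=X_t(\hat L_t^{obs}+M_t+\hat\ell_t).
\]
Both $x_t$ and $y_t$ are determined by the rounds before $t$, and given those
rounds $\hat\ell_t$ has mean $\E[\ell_t]$.

We need two facts that are familiar from adversarial analyses
\citep{zimmert2020,gyorgy2021}. The first is that an outstanding estimate has
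not yet influenced the play:
\begin{equation}\label{eq:indep}
\E[\hat\ell_{s,i}x_{t,i}]=\E[\ell_{s,i}]\,\E[x_{t,i}]\quad(s\in O_t),
\qquad\text{hence}\qquad
\E[M_{t,i}x_{t,i}]\le\sigma_t\E[x_{t,i}].
\end{equation}
To see this, draw each $I_r$ from $x_r$ using an independent random seed
$\xi_r$. Since $\hat\ell_s$ is not used in rounds up to $s+d_s$, both $x_s$ and
$x_t$ are functions of $(\xi_r,\ell_r)_{r\ne s}$. Given these variables,
$\hat\ell_{s,i}$ has mean $\E[\ell_{s,i}]$. The second fact follows from
$\sigma_t=(b_t^2-b_{t-1}^2)\log K$:
\begin{equation}\label{eq:rate}
\gamma_t\sigma_t\le2(b_t-b_{t-1})\log K .
\end{equation}

\subsection{Stochastic Bound}\label{sec:stoch}

All comparisons between $x_t$, $y_t$ and $z_t$ come from the next lemma.
Part~(a) is used together with
\begin{equation}\label{eq:curv}
1/f_t''(u)=\big(\tfrac12a_tu^{-3/2}+b_tu^{-1}\big)^{-1}
\le\min\{2\eta_tu^{3/2},\ \gamma_tu\}.
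\end{equation}

\begin{lemma}[Perturbation]\label{lem:pert}
Let $p=X_t(L)$ and $q=X_t(L+v)$, where $v\in[0,\infty)^K$. Then
\begin{enumerate}
\item[(a)] $p_i-q_i\le v_i/f_t''(p_i)$ for all $i$;
\item[(b)] $q_i-p_i\le2\eta_t\|v\|_\infty\sqrt{p_i}$ for all $i$;
\item[(c)] $\sum_{i:\,q_i>4p_i}q_i/\sqrt{p_i}\le3\eta_t\ip{v,p-q}$. In
particular, $\ip{v,p-q}\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $f_t'(u)=-a_tu^{-1/2}+b_t\log u$ is increasing and concave, and
tends to $-\infty$ at $0$. So $p$ and $q$ have positive entries, and their
optimality conditions give a number $\lambda$ with
\begin{equation}\label{eq:kkt}
f_t'(q_i)-f_t'(p_i)=\lambda-v_i\qquad\text{for all }i.
\end{equation}
Since $p$ and $q$ have the same sum, the left side is nonnegative for some $i$
and nonpositive for some $i$. Hence $0\le\lambda\le\|v\|_\infty$.

(a) By concavity, $f_t''(p_i)(q_i-p_i)\ge\lambda-v_i\ge-v_i$.

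(b) Assume $q_i>p_i$. The left side of \eqref{eq:kkt} is then at least
$a_t(p_i^{-1/2}-q_i^{-1/2})$, so
\[
q_i-p_i=(p_i^{-1/2}-q_i^{-1/2})\sqrt{p_iq_i}\,(\sqrt{p_i}+\sqrt{q_i})
\le\eta_t\|v\|_\infty\cdot2\sqrt{p_i}.
\]

(c) Multiply \eqref{eq:kkt} by $q_i-p_i$ and sum over $i$. The multiplier
$\lambda$ cancels:
\[
\sum_i(q_i-p_i)\big(f_t'(q_i)-f_t'(p_i)\big)=\ip{v,p-q}.
\]
Every summand is nonnegative. If $q_i>4p_i$, the summand is at least
$\frac34q_i\cdot\frac12a_tp_i^{-1/2}\ge\frac13a_tq_i/\sqrt{p_i}$.
\end{proof}

We first pass from $x_t$ to $y_t$. Define the \emph{undelayed regret}
\[
\Regund=\sum_t\E\ip{\Delta,y_t}=\sum_t\E\ip{\hat\ell_t,y_t-e_{i^*}}.
\]
Since $\Reg=\sum_t\E\ip{\Delta,x_t}$, Lemma~\ref{lem:pert}(a) with $v=M_t$,
\eqref{eq:curv} and \eqref{eq:indep} give
\[
\Reg-\Regund\le\sum_t\sum_i\gamma_t\Delta_i\E[M_{t,i}x_{t,i}]
\le\sum_t\gamma_t\sigma_t\,\E\ip{\Delta,x_t}.
\]
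The rounds with $b_t\ge2\smax$ contribute at most $\Reg/2$. The other rounds
form an initial segment. By \eqref{eq:rate} and $\ip{\Delta,x_t}\le1$, they
contribute at most $4\smax\log K$. Therefore
\begin{equation}\label{eq:transfer}
\Reg\le2\Regund+8\smax\log K .
\end{equation}

Next we split the undelayed regret in the usual way:
\[
\Regund=\E\Big[\underbrace{\sum_t\ip{\hat\ell_t,y_t-z_t}}_{stability}\Big]
+\E\Big[\underbrace{\sum_t\ip{\hat\ell_t,z_t-e_{i^*}}}_{penalty}\Big].
\]
For $x\in\Pcal$ let $U(x)=2\sum_i\sqrt{x_i}-2\le2\sqrt K$ and
$V(x)=\sum_ix_i\log(1/x_i)\le\log K$. The be-the-leader argument, recalled in
Appendix~\ref{app:penalty}, shows that in either regime
\begin{equation}\label{eq:penalty}
penalty\le P_0+\sum_t\big[(a_t-a_{t-1})U(y_t)+(b_t-b_{t-1})V(y_t)\big].
\end{equation}
The stability term is the place where earlier proofs need drift control. The
following lemma replaces it.

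\begin{lemma}[Stability]\label{lem:stab}
Let $g_t=\E\ip{M_t,x_t-y_t}$. Then
\[
\E\ip{\hat\ell_t,y_t-z_t}\le
24\eta_t\sum_{i\ne i^*}\E\sqrt{y_{t,i}}+3\eta_t\sqrt{\gamma_t}\,g_t .
\]
\end{lemma}
\begin{proof}
Condition on $\ell_t$ and on the rounds before $t$, and drop the index $t$. Put
$S=\sum_{i\ne i^*}\sqrt{y_i}$. Let $\delta_i$ be the value of $y_i-z_i$ when
arm $i$ is drawn. In that event $\hat\ell=(\ell_i/x_i)e_i$, so the conditional
expectation of $\ip{\hat\ell,y-z}$ is $\sum_i\ell_i\delta_i$. As
$\ell_i\in[0,1]$, it suffices to sum nonnegative upper bounds on the
$\delta_i$. By $z_i\ge0$, Lemma~\ref{lem:pert}(a) and \eqref{eq:curv},
\begin{equation}\label{eq:three}
\delta_i\le\min\big\{y_i,\ \ 2\eta y_i^{3/2}/x_i,\ \ \gamma y_i/x_i\big\}.
\end{equation}

\emph{Arms with $y_i>4x_i$.} The geometric mean of the first and third bounds
in \eqref{eq:three} gives $\delta_i\le\sqrt\gamma\,y_i/\sqrt{x_i}$. By
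Lemma~\ref{lem:pert}(c) with $v=M$, these arms contribute at most
$3\eta\sqrt\gamma\ip{M,x-y}$.

\emph{Arms with $y_i\le4x_i$.} The second bound gives
$\delta_i\le8\eta\sqrt{y_i}$, so the suboptimal arms in this group contribute
at most $8\eta S$. Suppose that $i^*$ is in the group. If $y_{i^*}\le1/2$, then
$\sqrt{y_{i^*}}\le\sqrt{1-y_{i^*}}\le S$ and $\delta_{i^*}\le8\eta S$.
Otherwise $x_{i^*}>1/8$. Drawing $i^*$ then gives $\|\hat\ell\|_\infty\le8$,
and Lemma~\ref{lem:pert}(b) yields
$\delta_{i^*}=\sum_{i\ne i^*}(z_i-y_i)\le16\eta S$.
\end{proof}

In \eqref{eq:penalty} we have $a_t-a_{t-1}\le\eta_t$ and
$U(y)\le2\sum_{i\ne i^*}\sqrt{y_i}$. We also have
$V(y)\le\sum_{i\ne i^*}y_i\log(e/y_i)$, because
$y_{i^*}\log(1/y_{i^*})\le1-y_{i^*}$. Together with Lemma~\ref{lem:stab} this
gives
\begin{equation}\label{eq:abc}
\Regund\le26A+3B+C+P_0,
\end{equation}
where
\[
A=\sum_{i\ne i^*}\sum_t\eta_t\E\sqrt{y_{t,i}},\qquad
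B=\sum_t\eta_t\sqrt{\gamma_t}\,g_t,\qquad
C=\sum_{i\ne i^*}\sum_t(b_t-b_{t-1})\E\Big[y_{t,i}\log\frac e{y_{t,i}}\Big].
\]

\paragraph{Self-Bounding Analysis:}
Let $N_i=\sum_t\E[x_{t,i}+y_{t,i}]$, so that
$\Reg+\Regund=\sum_{i\ne i^*}\Delta_iN_i$. The next lemma, proved in
Appendix~\ref{app:sums}, bounds the three sums in terms of $\sqrt{N_i}$.

\begin{lemma}[Bounds for $A$, $B$ and $C$]\label{lem:sums}
Let $\Lambda=\log(eT)+\smax/\log K$ and $Q=\sum_{i\ne i^*}\sqrt{\Lambda N_i}$.
Then
\[
A\le Q,\qquad B\le2Q+3\sqrt{\smax\dmax}\,\log K,\qquad C\le2Q .
\]
\end{lemma}

By \eqref{eq:transfer}, \eqref{eq:abc}, Lemma~\ref{lem:sums} and
$\smax\le\dmax$,
\[
\sum_{i\ne i^*}\Delta_iN_i\le3\Regund+8\smax\log K
\le102\,Q+35\sqrt{\smax\dmax}\,\log K+3P_0 .
\]
Now use $102\sqrt{\Lambda N_i}\le\frac12\Delta_iN_i+102^2\Lambda/(2\Delta_i)$
and rearrange:
\[
\Reg\le\sum_{i\ne i^*}\Delta_iN_i
\le102^2\sum_{i\ne i^*}\frac\Lambda{\Delta_i}
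+70\sqrt{\smax\dmax}\,\log K+6P_0 .
\]
This is the stochastic bound.

\subsection{Adversarial Bound}\label{sec:adv}

Up to constants, this bound is due to \citet{zimmert2020}. We derive it by
comparing $x_t$ directly with $z_t$, as \citet{gyorgy2021} do for exponential
weights. We have $\Reg=\sum_t\E\ip{\hat\ell_t,x_t-z_t}+\E[penalty]$. Apply
Lemma~\ref{lem:pert}(a) with $v=\hat\ell_t+M_t$, using the first bound in
\eqref{eq:curv} for $\hat\ell_t$ and the second for $M_t$. Averaging over $I_t$
and then using \eqref{eq:indep}, we get
\begin{align*}
\E\ip{\hat\ell_t,x_t-z_t}
&\le\sum_i\E\Big[\hat\ell_{t,i}\big(2\eta_tx_{t,i}^{3/2}\hat\ell_{t,i}
+\gamma_tx_{t,i}M_{t,i}\big)\Big]\\
&\le\sum_i\E\big[2\eta_t\sqrt{x_{t,i}}+\gamma_tx_{t,i}M_{t,i}\big]
\le2\eta_t\sqrt K+\gamma_t\sigma_t .
\end{align*}
Note that $\sum_t\eta_t\le2\sqrt T$, $a_T-a_0\le\sqrt T$ and
$(b_T-b_0)\log K\le\sqrt{D\log K}$. By \eqref{eq:rate}, the terms above sum to
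at most $4\sqrt{KT}+2\sqrt{D\log K}$. By \eqref{eq:penalty}, the penalty is at
most $P_0+2\sqrt{KT}+\sqrt{D\log K}$. Adding the two completes the proof of
Theorem~\ref{thm:main}.\qed

\section{Discussion}

The best-of-both-worlds guarantee of \citet{masoudian2022} follows from the
optimality condition \eqref{eq:kkt}, the be-the-leader inequality and
self-bounding. The offsets that were introduced to control the drift are not
needed, and in our bounds they appear only as the cost $P_0$.

With zero offsets, the dependence on $\dmax$ comes from a single step, the count
in \eqref{eq:count}. We do not know whether $\sqrt{\smax\dmax}$ can be replaced
by $\smax$ for this algorithm. When a few delays are extremely long, the bounds
of \citet{masoudian2024} can be better than ours. We also leave open whether
FTRL can match the stochastic delay term of \citet{schlisselberg2025}, which
has no inverse gaps, while keeping the optimal adversarial rate.

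\appendix

\section{Remaining Proofs for Section~\ref{sec:proof}}\label{app}

\subsection{Proof of the Penalty Bound \eqref{eq:penalty}}\label{app:penalty}

Let $H_t=a_tU+b_tV$. On $\Pcal$, the functions $F_t$ and $-H_t$ differ by a
constant. Put $\Phi_t(L)=\min_{x\in\Pcal}\{\ip{L,x}-H_t(x)\}$ and
$\hat L_t=\sum_{s<t}\hat\ell_s$. Since $\hat L_t=\hat L_t^{obs}+M_t$, the
minimum $\Phi_t(\hat L_{t+1})$ is attained at $z_t$ and the minimum
$\Phi_t(\hat L_t)$ is attained at $y_t$. Hence
\[
\Phi_t(\hat L_{t+1})-\ip{\hat\ell_t,z_t}\ \ge\ \Phi_t(\hat L_t)\ \ge\
\Phi_{t-1}(\hat L_t)-(H_t-H_{t-1})(y_t).
\]
Sum over $t$, and use $\Phi_T(\hat L_{T+1})\le\ip{\hat L_{T+1},e_{i^*}}$ and
$-\Phi_0(0)=\max_{\Pcal}H_0\le P_0$.\qed

\subsection{Proof of Lemma~\ref{lem:sums}}\label{app:sums}

\paragraph{Bound for $A$.}
We have $\sum_t\eta_t^2\le\log(eT)$, so the Cauchy--Schwarz inequality gives
$\sum_t\eta_t\E\sqrt{y_{t,i}}\le\sqrt{N_i\log(eT)}$.

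\paragraph{Bound for $B$.}
Let $G_t=\sum_{r\le t}g_r$ and $N=\sum_{i\ne i^*}N_i$. For $s\in O_t$,
\eqref{eq:indep} gives
\[
\E\ip{\hat\ell_s,x_t}=\E\ip{\mu,x_t}\le\mu_{i^*}+\E[1-x_{t,i^*}].
\]
Although $y_t$ depends on $\hat\ell_s$, on every sample path we have
\[
\ip{\hat\ell_s,y_t}\ge\ell_{s,i^*}\ind(I_s=i^*)\,y_{t,i^*}
\ge\ell_{s,i^*}-\ind(I_s\ne i^*)-(1-y_{t,i^*}).
\]
Take expectations and subtract. Each $O_t$ has at most $\smax$ elements, and
each $s$ lies in at most $\dmax$ of these sets, so
\begin{equation}\label{eq:count}
G_T\le\sum_t\sum_{s\in O_t}
\E\big[(1-x_{t,i^*})+(1-y_{t,i^*})+(1-x_{s,i^*})\big]
\le(\smax+\dmax)N\le2\dmax N .
\end{equation}
By Lemma~\ref{lem:pert}(c) and \eqref{eq:indep},
$0\le g_t\le\E\ip{M_t,x_t}\le\sigma_t$. Thus $G_t\le\Dcal_t\le t\smax$, which
gives $\eta_t\le(\smax/G_t)^{1/2}$ and $\gamma_t\le(\log K/G_t)^{1/2}$ whenever
$g_t>0$. Comparing the sum with $\int_0^{G_T}u^{-3/4}\,du=4G_T^{1/4}$, and then
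using \eqref{eq:count} and the AM--GM inequality, we get
\begin{align*}
B\le(\smax^2\log K)^{1/4}\sum_{t:\,g_t>0}\frac{g_t}{G_t^{3/4}}
&\le4\big(2\smax^2\dmax N\log K\big)^{1/4}\\
&\le2\sqrt{\smax N/\log K}+2\sqrt{2\smax\dmax}\,\log K .
\end{align*}
Finally, $\sqrt{\smax N/\log K}\le Q$ and $2\sqrt2\le3$.

\paragraph{Bound for $C$.}
As in \citet{masoudian2022}, we bound the entropy by a tangent line and
integrate the exponential remainder. The inequality $1+\log w\le w$ at
$w=e^{-\theta}/u$ gives $u\log(e/u)\le\theta u+e^{-\theta}$ for all $u>0$ and
all real $\theta$. Fix $i\ne i^*$ and $\beta>0$, and take $\theta=b_t/\beta$ in
round $t$. Since $(b_t-b_{t-1})b_t\le b_t^2-b_{t-1}^2\le\Lambda$, arm $i$
contributes to $C$ at most
\[
\frac{\Lambda N_i}{\beta}+\sum_t(b_t-b_{t-1})e^{-b_t/\beta}
\le\frac{\Lambda N_i}{\beta}+\int_0^\infty e^{-u/\beta}\,du
=\frac{\Lambda N_i}{\beta}+\beta .
\]
Choose $\beta=\sqrt{\Lambda N_i}$ and sum over $i\ne i^*$.\qed

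\end{document}
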